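# MÖBIUS LEARNING REVISITED: SHORT PROOFS OF THE RISK GAINS FROM CYCLIC DEPTH FOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Möbius Learning trains shared blocks from several cyclic starting points. Its main guarantee says that, on a hidden Markov prediction task with persistence $\rho$, using every starting point beats standard looping by an explicit margin of order $\rho^6$. The existing proof tracks the parameters through a nonlinear chart and coupled fast–slow recurrences. We give a short, self-contained proof that tracks the risk. It uses a Taylor expansion of the last two block calls, three directional derivatives, and the descent inequality. The same estimates give a short proof of the companion theorem on data reassignment. Both theorems are proved at full strength, for discrete gradient descent on all parameters.

## 1 INTRODUCTION

Looped networks apply one sequence of blocks repeatedly. Cyclic depth folding also varies the block at which an input enters, so each block is trained at several depths (Zhu, 2026). Anonymous (2027), henceforth the *source paper*, analyzes this method in a small ReLU network. Its Theorem 1 compares full-entrance training with standard looping. Its Theorem 2 transfers the comparison to finite data and quantifies a further gain from moving data between entrances.

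The source proofs locate the trained parameters very precisely, although the conclusions concern only the risk.

**Question:** *How much must one know about the trajectory to compute the risk gap?*

Two coarse facts suffice, up to logarithmic factors. The parameters stay within distance $\rho$ of their initial values. Under standard looping, the temporal weights of the second-to-last block stay below $\rho^2$.

Our contributions are:

- **Learning across depth roles.** We prove the population theorem through a gradient-dominance inequality for the risk itself (Theorem 1). One argument covers every entrance count and every checkpoint in the window, uniformly in loop depth.
- **Learning with data reuse.** We prove the reassignment theorem by comparing two trajectories directly (Theorem 2). No derivative of a trajectory with respect to the data is needed.

We assume no result from the source paper. Appendix B credits the ideas taken from it and from other work.

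## 2 METHODOLOGY

The model in this section is that of the source paper.

### 2.1 Prediction Task and Network

**Data.** A stationary Markov chain $S_t\in\{\pm1\}$ emits conditionally independent tokens $X_1,\dots,X_{T+1}\in\{\pm1\}$, with

$$\mathbb P(S_{t+1}=s'\mid S_t=s)=\frac{1+\rho ss'}2,\qquad \mathbb P(X_t=x\mid S_t=s)=\frac{1+\kappa xs}2 .$$

Let $Q$ be the law of the token sequence. Put $p=\kappa^2$ and $\lambda=(1-p)\rho$, and set $X_t=0$ for $t\le0$.

**Network.** The embedding is $h_t=E_{X_t}$, and $h_0=0$ at every layer. Block $i\in\{0,\dots,B-1\}$ acts at all positions simultaneously by

$$h_t\mapsto h_t+\sum_{k=1}^6v_{ik}\,\mathrm{ReLU}(w_{ik}h_t+\pi_{ik}h_{t-1}+b_{ik})+d_i .$$

We call the $\pi_{ik}$ *temporal weights*. The head outputs

$$z_t=r_+\mathrm{ReLU}(a_+h_t+b_+)+r_-\mathrm{ReLU}(a_-h_t+b_-)+b_{\rm out}.$$

The vector $\Theta$ contains all $25B+9$ parameters.

**Paired reset.** In each block, $d_i=0$ and neurons $1,2,3$ have

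$$(v,w,\pi,b)=(1,1,0,\tfrac12),\quad(-1,1,0,-\tfrac12),\quad(-1,1,0,0).$$

Neurons $4,5,6$ have the corresponding tuples $(-v,-w,-\pi,b)$. Also $E_{\pm1}=\pm1$, $b_{\rm out}=0$, and $(r_\pm,a_\pm,b_\pm)=(\pm\omega_0,\pm1,0)$, where $0\le\omega_0\le c_h\rho$.

### 2.2 Objectives

Let $P\mid B$ and $q=B/P$. Entrance $s\in\{0,\dots,P-1\}$ calls blocks $sq,sq+1,\dots,sq+BL-1$ modulo $B$. Standard looping is $P=1$, and full-entrance training is $P=B$. With $\ell(z,y)=\log(2\cosh z)-yz$, define

$$\ell_s(\Theta;X)=\frac1T\sum_{t=1}^T\ell(z^{(s)}_t,X_{t+1}),\qquad R_P(\Theta)=\frac1P\sum_s\mathbb E_Q\,\ell_s(\Theta;X).$$

Population training runs $\Theta_{n+1}=\Theta_n-\eta\nabla R_P(\Theta_n)$ from the reset. Write $\mathcal R_{P,L}(N)=R_P(\Theta_N)$. The reference risk is that of the best linear filter:

$$V_T=\min_{u\in\mathbb R^T}F(u),\qquad F(u)=\frac1T\sum_{t=1}^T\mathbb E\,\ell\Big(\sum_{j=0}^{T-1}u_jX_{t-j},X_{t+1}\Big).$$

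## 3 THEORETICAL UNDERSTANDING OF THE RISK GAINS

### 3.1 Theoretical Setting

Fix $B\ge2$, $T\ge4$, $c_h$, and a compact set $\mathcal I\subset(0,1)$ containing $p$. The positive constants $c,C,\eta_0,A_0$, and those in $O(\cdot)$, depend only on these data. Next fix any $A\ge A_0$ and $\Gamma>1$. We consider all $L\ge1$, all $0<\eta\le\eta_0$, and all integers $N$ with

$$A\rho^{-2}\log(1/\rho)\le\eta N\le\Gamma A\rho^{-2}\log(1/\rho).\tag{1}$$

The notation $\tilde O(x)$ means a quantity of size at most $C'x\log^m(1/\rho)$, with $m$ an absolute constant. We always take $\rho$ sufficiently small. This threshold and $C'$ may depend on all fixed constants, including $A$ and $\Gamma$, but not on $L,\eta,N,p,\omega_0$.

### 3.2 Learning across Depth Roles

**Theorem 1 (Population risk under multi-entrance training).** *Let $a_T(p)=\frac{T-2}{2T}p^2(1-p)^4$. For every $P\mid B$ and every $N$ in (1),*

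$$\mathcal R_{P,L}(N)=V_T+\mathbf 1_{\{P<B\}}\,a_T(p)\rho^6+\tilde O(\rho^7).$$

*In particular, $\mathcal R_{1,L}(N)-\mathcal R_{B,L}(N)=a_T(p)\rho^6+\tilde O(\rho^7)>0$.*

This contains the source paper's Theorem 1 in its complete form, Proposition E.39.

To see the mechanism, let $r$ be the readout and let $\beta,\beta'$ be the temporal gains of the last two block calls. The network's filter is approximately $(r,r\beta,r\beta\beta')$, while the target is approximately $p\rho(1,\lambda,\lambda^2)$. The window is long enough to fit the first two entries. With full entrances, symmetry forces $\beta'=\beta$, which also fits the third. Otherwise $\beta'$ remains negligible, and the missing entry costs $a_T(p)\rho^6$.

### 3.3 Reassigning Repeated Data across Entrances

Split $M$ independent sequences, independently of their values, into $PJ$ equal cells. Their empirical laws are $\widehat Q_{s,b}$, where $0\le s<P$ is the shard and $0\le b<J$ is the slot within an epoch. Update $n=kJ+b$ takes a gradient step on

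$$\widehat R_n(\Theta)=\frac1P\sum_s\int\ell_s(\Theta;X)\,d\widehat Q_{\tau_k(s),b}(X).$$

There are three schedules:

- Fixed binding ($\mathsf F$) uses $\tau_k=\mathrm{id}$.
- Cyclic reassignment ($\mathsf C$) uses $\tau_k(s)=s+k \bmod P$.
- Random reassignment ($\mathsf U$) uses $\tau_0=\mathrm{id}$, followed by independent uniform permutations that are independent of the data.

Their test risks $\mathcal T_{\mathsf F},\mathcal T_{\mathsf C},\mathcal T_{\mathsf U}$ are the resulting values of $R_P(\Theta_N)$. Standard looping ($\mathsf O$) trains entrance zero on $\overline Q_b=P^{-1}\sum_s\widehat Q_{s,b}$, and $\mathcal T_{\mathsf O}=R_1(\Theta_N)$. All four runs start at the reset.

Define

$$\phi_t=(1,X_t,X_{t-1},X_tX_{t-1})^\top,\qquad Z=\frac1T\sum_{t=1}^TX_{t+1}\phi_t,\qquad \Omega=\mathrm{diag}\big(1,1,\tfrac{T-1}T,\tfrac{T-1}T\big).$$

Let $\widehat m_s$ be the mean of $Z$ on shard $s$, let $\widehat m$ be its overall mean, and put

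$$\mathcal A_D=\frac1{2P}\sum_s(\widehat m_s-\widehat m)^\top\Omega^{-1}(\widehat m_s-\widehat m).$$

**Theorem 2 (Test risk under data reassignment).** *Fix $P\mid B$, $0\le\zeta<1$, $\zeta'>0$, and $C_J\ge2$. Suppose $2\le J\le C_J\rho^{-\zeta}$, $PJ\mid M$, and $M\ge\rho^{-(8+3\zeta+\zeta')}$. Preselect a multiple $N$ of $J$ in (1). As $\rho\downarrow0$,*

$$\mathcal T_{\mathsf F}-\mathcal T_a=\mathcal A_D+o_{\mathbb P}(M^{-1})\quad(a\in\{\mathsf C,\mathsf U\}),\qquad M\mathcal A_D\Rightarrow\frac{\chi^2_{4(P-1)}}{2T}.$$

*If $P>1$, both gains are positive with probability tending to one. If $P=B$, then also*

$$\mathcal T_{\mathsf O}-\mathcal T_{\mathsf F}=a_T(p)\rho^6+o_{\mathbb P}(\rho^6),\qquad \mathbb P\{\mathcal T_{\mathsf O}>\mathcal T_{\mathsf F}>\max(\mathcal T_{\mathsf C},\mathcal T_{\mathsf U})\}\to1.$$

This is the source paper's Theorem 2 in its complete form, Corollary E.41. Under fixed binding, each entrance's last block fits the noise in one shard. Reassignment averages away the differences between shards.

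## 4 IMPLICATIONS

The leading population gain depends only on whether the last two block calls have equal weights. This explains why its coefficient involves neither $B$ nor $L$. It also explains why, in this window, every layout with $P<B$ matches standard looping to order $\rho^6$.

## A LIMITATIONS

The theorems retain the original hypotheses: the exact reset, fixed $B$ and $T$, and small $\rho$. We do not reprove the source paper's supplementary results on later training stages and loop depth, or its certificate for general schedules (Theorem E.40). Its finer estimates also serve those results.

## B ADDITIONAL RELATED WORK

### B.1 The Source Proofs

The only earlier proofs we know are those of Anonymous (2027). The report of Zhu (2026) is empirical.

**Population analysis.** The source proof (its E.1, E.2, E.6.1, and E.12.2) introduces a nonlinear chart, computes the induced metric, and follows a moving implicit root. It solves three coupled recurrences with separate discretization errors. A descent argument for a partially minimized risk then extends the result to a common checkpoint. We replace these steps by Lemma C.4 and scalar inequalities for the risk, in the original coordinates.

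**Finite-data analysis.** The source proof (its E.11, E.13, and E.14) differentiates the trajectory three times along an interpolation of data laws. We use one stability estimate and one four-dimensional recurrence.

**Ideas retained.** From the source paper we take the fixed-gate reduction, the two symmetries, the comparator $F$, and the Cauchy–Schwarz bound on path length. For Theorem 2 we also take the curvature, output-energy, and terminal-gradient ideas behind Lemma C.5, the common/contrast splitting, and the four last-block features. Everything needed is proved below.

### B.2 Gradient Dominance and Stability

Linear convergence under gradient dominance is due to Polyak (1963). Bounding path length by the decrease of the square root of the loss is a standard Łojasiewicz argument (Oymak & Soltanolkotabi, 2018; Gupta et al., 2019; Chatterjee, 2022). Richards & Rabbat (2021) and Richards & Kuzborskij (2021) control the expansion of gradient steps through negative Hessian eigenvalues. Cancellation over complete epochs is familiar from shuffling methods (Mishchenko et al., 2020).

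## C THEORY: PROOFS

**Proof roadmap.** Subsections C.1 and C.2 expand the network and the target. Subsection C.3 proves Theorem 1. Subsections C.4 and C.5 are needed only for Theorem 2.

Write $R=R_P$, and let $|\cdot|$ be the Euclidean norm. Let $\Theta^\circ$ be the reset with $\omega_0=0$, and put

$$\sigma=\rho+|\Theta-\Theta^\circ|.$$

### C.1 The last two block calls

**Lemma C.1 (Fixed gates).** *There is a ball $\mathcal B$ centered at $\Theta^\circ$, independent of $L$, on which each logit is a polynomial in $\Theta$ with derivatives of each order bounded uniformly in $L$. On $\mathcal B$, block $i$ acts on $y_t=h_t-X_t$ by*

$$y_t\mapsto\alpha_iy_t+\beta_iy_{t-1}+\gamma_iX_t+\beta_iX_{t-1},\tag{2}$$

*where*

$$\alpha_i=1+\sum v_{ik}w_{ik},\qquad\beta_i=\sum v_{ik}\pi_{ik},\qquad\gamma_i=\sum v_{ik}w_{ik}+X_t\Big(d_i+\sum v_{ik}b_{ik}\Big).$$

*The sums run over $k\le3$ if $X_t=1$ and over $k\ge4$ if $X_t=-1$. All three coefficients vanish at $\Theta^\circ$. The logit is $r_\pm(a_\pm h_t+b_\pm)+b_{\rm out}$, where $\pm$ is the sign of $X_t$.*

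*Proof.* First freeze the gates in the stated pattern. Substitution gives (2) and the vanishing at $\Theta^\circ$.

On a small fixed complex ball about $\Theta^\circ$, we have $|\alpha_i|,|\beta_i|,|\gamma_i|\le1/20$, and the embedding gives $\max_t|y_t|\le1/4$. Recurrence (2) preserves this last bound. The frozen logits are therefore bounded independently of $L$, and Cauchy's estimates bound their derivatives on a smaller ball.

At $\Theta^\circ$, every real state with $\max_t|y_t|\le1/4$ gives preactivations with the prescribed signs and magnitude at least $1/4$. These signs persist on a small real ball. There the frozen and true networks agree, by induction on the block calls. ∎

We write $O_k$ for a polynomial that vanishes to order $k$ at $\Theta^\circ$ and obeys such uniform derivative bounds. Its value is $O(\sigma^k)$ and its gradient is $O(\sigma^{k-1})$.

**Symmetries.** Two orthogonal maps preserve $R$ and fix the reset.

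- The rotation $U$ shifts block labels by $q$. It permutes the entrances.
- The reflection exchanges neurons $k$ and $k+3$, the two head neurons, and the two embedding entries. It then negates every parameter except the $b_{ik}$ and $b_\pm$. This turns $z(X)$ into $-z(-X)$, and $Q$ is invariant under $X\mapsto-X$.

Let $\mathcal S$ be their common fixed subspace. On $\mathcal S\cap\mathcal B$ we have $\nabla R\in\mathcal S$, so population descent stays in $\mathcal S$ while it stays in $\mathcal B$.

On $\mathcal S$, the coefficients in (2) do not depend on $X_t$, and all entrances compute the same logit. Put $r=r_+$. Let $\alpha,\beta,\gamma$ belong to the last block call, and let primes mark the preceding call.

**Lemma C.2 (Filter expansion).** *On $\mathcal S\cap\mathcal B$, we have $z_t=\sum_ju_jX_{t-j}$, and hence $R=F(u)$, where*

$$u_0=r+O_2,\qquad u_1=r\beta+O_3,\qquad u_2=r\beta\beta'+O_4,\qquad u_j=O_4\quad(j\ge3).\tag{3}$$

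*The coefficient $u_0$ does not depend on the temporal weights. If $P=B$, then $\beta'=\beta$. If $P<B$, the last two blocks have independent coordinates on $\mathcal S$.*

*Proof.* Let $\Lambda$ be the lag operator. Every intermediate $y$ is a polynomial in $\Lambda$ applied to $X$, with coefficients vanishing at $\Theta^\circ$. Applying (2) for the last two calls gives

$$y=\big[\gamma+\beta\Lambda+(\alpha+\beta\Lambda)(\gamma'+\beta'\Lambda)+O_3\big]X .$$

Now $z=r\,(a_+(X+y)+b_+X)$, with $a_+=1+O_1$ and $r,b_+=O_1$. This gives (3). The remainders are uniform in $L$ because each $u_j$ is a fixed linear combination of values of $z_T$.

Temporal weights enter (2) only together with $\Lambda$, so they do not affect $u_0$. The final claims follow from the $q$-periodicity of the blocks on $\mathcal S$. ∎

### C.2 Risk geometry

Let $\mu_t=\mathbb E[X_{t+1}\mid X_1,\dots,X_t]$ and $W=\mathrm{diag}(W_0,\dots,W_{T-1})$, where $W_j=(T-j)/T$.

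**Lemma C.3 (Target filter).** *The minimizer $u^*$ of $F$ satisfies*

$$u^*=\big(p\rho+O(\rho^3),\ p\rho\lambda,\ p\rho\lambda^2,\ 0,\dots,0\big)+O(\rho^4),\tag{4}$$

*and its logit satisfies $\tanh z_t^*-\mu_t=O(\rho^3)$. On $\mathcal S\cap\mathcal B$, the error $e=u-u^*$ and the excess $\mathcal E=R-V_T$ obey*

$$\nabla F(u)=We+O(\sigma|e|),\qquad\mathcal E=\tfrac12(1+O(\sigma))\,e^\top We.\tag{5}$$

*Proof.* Distinct tokens have correlation $O(\rho)$, so

$$\nabla^2F(u)=\Big(\frac1T\sum_t\mathbb E\big[\mathrm{sech}^2(z_t)X_{t-i}X_{t-j}\big]\Big)_{ij}=W+O(\rho+|u|^2).\tag{6}$$

Given the tokens before time $t$, the state $S_t$ has mean $\mu_{t-1}/\kappa$, where $\mu_0=0$. Bayes' rule gives

$$\mu_t=\rho\,\frac{\mu_{t-1}+pX_t}{1+\mu_{t-1}X_t}=p\rho X_t+\frac{\lambda\mu_{t-1}}{1+\mu_{t-1}X_t}.$$

Since $|\mu_t|\le\rho$, iteration yields

$$\mu_t=p\rho(X_t+\lambda X_{t-1}+\lambda^2X_{t-2})-p^2\rho^2\lambda\mathbf 1_{\{t\ge2\}}X_t+O(\rho^4).$$

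Take $\hat u=(p\rho+k\rho^3,p\rho\lambda,p\rho\lambda^2,0,\dots,0)$ with $k=p^3/3-p^2(1-p)W_1$. Using $\tanh z=z-z^3/3+O(z^5)$, its logit satisfies

$$\tanh\hat z_t-\mu_t=p^2\rho^2\lambda\,(\mathbf 1_{\{t\ge2\}}-W_1)X_t+O(\rho^4).$$

To obtain $\partial_jF(\hat u)$, multiply by $X_{t-j}$ and average over $X$ and $t$. For $j=0$, the main term averages to zero. For $j\ge1$, it gains a factor $O(\rho)$. Thus $\nabla F(\hat u)=O(\rho^4)$.

The function $F$ is convex, and by (6) it is strongly convex on a fixed ball about zero. Hence $u^*=\hat u+O(\rho^4)$, which proves the first two claims. Integrating (6) between $u^*$ and $u$ proves (5). ∎

After shrinking $\mathcal B$, (5) gives $c|e|^2\le\mathcal E\le C|e|^2$.

### C.3 Proof of the population margin

**Lemma C.4 (Three directional derivatives).** *On $\mathcal S\cap\mathcal B$, the gradient norm $G=|\nabla R|$ satisfies $G\le C|e|$ and*

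$$|e_0|\le C(G+\sigma|e|),\qquad|re_1|\le C(G+\sigma^2|e|).\tag{7}$$

*If $P<B$, the derivative of $R$ in each temporal weight of the second-to-last block is $O(\sigma^2|e|)$.*

*Proof.* The first bound follows from $\nabla R\in\mathcal S$, the chain rule, and (5). For the others, vary one parameter together with its symmetric copies. This is a direction in $\mathcal S$ of bounded length, along which $\partial R=\nabla F\cdot\partial u$. Apply (3) and (5) in three directions.

1. Varying $r$ gives $\partial u=(1,0,\dots,0)+O(\sigma)$. Hence $\partial R=e_0+O(\sigma|e|)$.
2. Varying the first temporal weight of the last block gives $\partial\beta=1+O(\sigma)$ and $\partial u_0=0$. Thus $\partial u=(0,r,0,\dots,0)+O(\sigma^2)$, and $\partial R=W_1re_1+O(\sigma^2|e|)$.
3. If $P<B$, varying a temporal weight of the preceding block fixes $u_0$ and $r\beta$. Thus $\partial u=O(\sigma^2)$. Since $\nabla R\in\mathcal S$, this directional derivative of $R$ is $2P$ times the partial derivative in that weight. ∎

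**Proof of Theorem 1.** Choose $\eta_0$ so that a step from the concentric half of $\mathcal B$ stays in $\mathcal B$ and, by the Hessian bound, satisfies

$$\mathcal E_{n+1}\le\mathcal E_n-\tfrac\eta2G_n^2.\tag{8}$$

Each bound on $\sigma_n$ below uses (8) only at earlier steps and places $\Theta_n$ in the half ball. Thus (8) holds throughout by induction. Initially $\sigma_0=O(\rho)$ and $\mathcal E_0=O(\rho^2)$.

**1. The excess falls to $O(\rho^4)$.** By (3) and (4), $e_j=O(\sigma^2)$ for $j\ge1$. Combine this with (7), shrinking $\mathcal B$ to absorb the term $\sigma|e|$:

$$\sqrt{\mathcal E}\le C(G+\sigma^2).\tag{9}$$

Let $n_0$ be the first $n$ with $G_n\le\sigma_n^2$. For $n<n_0$ we have $\sqrt{\mathcal E_n}\le CG_n$, so (8) gives

$$\mathcal E_{n+1}\le(1-c\eta)\mathcal E_n,\qquad\sqrt{\mathcal E_n}-\sqrt{\mathcal E_{n+1}}\ge\frac{\eta G_n^2}{4\sqrt{\mathcal E_n}}\ge c\,|\Theta_{n+1}-\Theta_n|.$$

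The second inequality telescopes to $\sigma_n=O(\rho)$ for $n\le n_0$. The first gives $\rho^2<G_n\le C\rho\exp(-c\eta n)$ for $n<n_0$. Hence $\eta n_0=O(\log(1/\rho))$, and in particular $n_0<N$. By (9), $\mathcal E_{n_0}=O(\rho^4)$.

**2. The parameters stay close to the reset.** From now on let $n_0\le n\le N$. Cauchy–Schwarz and (8) give

$$|\Theta_n-\Theta_{n_0}|\le(2\eta N\mathcal E_{n_0})^{1/2}=\tilde O(\rho).$$

Thus $\sigma_n=\tilde O(\rho)$. The excess is nonincreasing, so $|e|=O(\rho^2)$, and (3) gives $r=p\rho+\tilde O(\rho^2)\ge p\rho/2$. By (7), (3), and (4),

$$|e_0|+|e_1|\le CG/\rho+\tilde O(\rho)|e|,\qquad e_j=\tilde O(\rho^4)\quad(j\ge3).\tag{10}$$

**3. Lag two separates the layouts.** Suppose $P<B$. The temporal weights of the second-to-last block start at zero. Summing their gradients from Lemma C.4, before and after $n_0$, gives

$$|\beta'|\le\eta n_0\,O(\rho^3)+\eta N\,\tilde O(\rho^4)=\tilde O(\rho^2).$$

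Therefore $u_2=\tilde O(\rho^4)$ and $e_2=-p\rho\lambda^2+\tilde O(\rho^4)$.

Suppose $P=B$. Then $\beta'=\beta$ and $e_1=r(\beta-\lambda)+\tilde O(\rho^3)$. Therefore

$$e_2=r(\beta^2-\lambda^2)+\tilde O(\rho^4)=(\beta+\lambda)e_1+\tilde O(\rho^4),\qquad\beta+\lambda=\tilde O(\rho).$$

Let $\bar e$ have entry $\bar e_2=-\mathbf 1_{\{P<B\}}p\rho\lambda^2$ and all other entries zero. Combine either case with (10). Using $|e|\le|e-\bar e|+\rho^3$ and absorbing $\tilde O(\rho)|e-\bar e|$, we obtain

$$|e-\bar e|\le CG/\rho+\tilde O(\rho^4),\qquad\bar e^\top W(e-\bar e)=\tilde O(\rho^7).\tag{11}$$

**4. The risk reaches its plateau.** We have $\frac12\bar e^\top W\bar e=\mathbf 1_{\{P<B\}}a_T(p)\rho^6$. Let $\Delta_n$ be $\mathcal E_n$ minus this value. Expanding the quadratic in (5) about $\bar e$ and using (11) gives

$$-f_\rho\le\Delta_n\le CG_n^2/\rho^2+f_\rho,\tag{12}$$

where $f_\rho=\tilde O(\rho^7)$ is independent of $n$. By (8),

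$$\Delta_{n+1}-f_\rho\le(1-c\eta\rho^2)(\Delta_n-f_\rho).$$

Since $\Delta_{n_0}\le C\rho^4$ and $\rho^2\eta n_0\le1$, it follows that

$$|\Delta_n|\le f_\rho+C\rho^4\exp(-c\rho^2\eta n).\tag{13}$$

The constant $c$ does not depend on $A$ or $\Gamma$. Taking $A_0\ge3/c$ gives $\Delta_N=\tilde O(\rho^7)$. ∎

### C.4 Stability under empirical training

Assume the hypotheses of Theorem 2, and now write $\bar\Theta_n$ for the population iterates. Step 1 and (13) show that $\sqrt{\mathcal E_n}\le C\epsilon_n$ for all $n\le N$, where

$$\epsilon_n=\rho\exp(-c\eta n)+\rho^2\exp(-c\rho^2\eta n)+\rho^3,\qquad\sum_{n\le N}\eta\epsilon_n\le C.\tag{14}$$

Enlarge $A_0$ so that $\epsilon_n\le3\rho^3$ for $n\ge N/2$. Put $\epsilon_n'=\epsilon_n+\rho^2$, so that $\sum_{n\le N}\eta\epsilon'_n=\tilde O(1)$.

Let $\mathcal N_n$ be the ball of radius $\rho^3$ about $\bar\Theta_n$. Lemmas C.1–C.3 give, on $\mathcal N_n$,

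$$\sigma=\tilde O(\rho),\qquad\tanh z_t-\mu_t=O(\epsilon_n),\qquad r_\pm a_\pm=p\rho+\tilde O(\epsilon_n').\tag{15}$$

Let $\delta=\max_{s,b}\|\widehat Q_{s,b}-Q\|_1$. For small $\rho$ we have $J\le1/\rho$. Hoeffding's inequality and a union bound over the $PJ\,2^{T+1}$ cell frequencies give $\delta^2\le CJ\log(1/\rho)/M$ with probability tending to one. We work on this event, where

$$\delta=\tilde O(\rho^{4+\zeta'/2}),\qquad M(\rho\delta^2+\rho^{-4}\delta^3)=\tilde O(\rho^{1-\zeta}+\rho^{\zeta'/2}).\tag{16}$$

Call $\widehat R=P^{-1}\sum_s\int\ell_s\,dQ_s$ *admissible* if every law $Q_s$ satisfies $\|Q_s-Q\|_1\le\delta$. Write $\langle\cdot\rangle$ for the average over $s$, $t$, and $X\sim Q$.

**Lemma C.5 (Stability).**

1. *A gradient step on an admissible loss is $(1+C\eta\epsilon_n)$-Lipschitz on $\mathcal N_n$.*
2. *$|\nabla R(\bar\Theta_N)|=O(\rho^4)$.*
3. *Gradient descent from the reset on any sequence of admissible losses satisfies $|\Theta_n-\bar\Theta_n|=\tilde O(\delta/\rho)$ and $\Theta_n\in\mathcal N_n$ for all $n\le N$.*

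*Proof.* For an admissible loss,

$$\nabla^2\widehat R=\langle\mathrm{sech}^2(z)\nabla z\nabla z^\top\rangle+\langle(\tanh z-\mu)\nabla^2z\rangle+O(\delta).\tag{17}$$

By (15), its eigenvalues on $\mathcal N_n$ lie in $[-C\epsilon_n,C]$. This proves part 1 for small $\eta_0$. By (14), any product of these Lipschitz factors is bounded by a constant.

For $n\ge N/2$, we have $\eta G_n\le C\eta\rho^3\le\rho^3$, so $\bar\Theta_{n+1}\in\mathcal N_n$. Applying part 1 to consecutive iterates gives $G_{n+1}\le(1+C\eta\epsilon_n)G_n$. Hence $G_N\le CG_n$, and (8) yields

$$\eta N\,G_N^2\le C\sum_{N/2\le n<N}\eta G_n^2\le C\rho^6.$$

This proves part 2.

For part 3, suppose $\xi_n=\Theta_n-\bar\Theta_n$ has norm at most $\rho^3$. Evaluate $z$ and $\nabla z$ at $\bar\Theta_n$, and put

$$f=\nabla z\cdot\xi_n,\qquad\psi=(dQ_s/dQ-1)(\tanh z-X_{t+1}),\qquad g=\langle(f\,\mathrm{sech}^2z+\psi)\nabla z\rangle.$$

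Every sequence has $Q$-probability at least $c$, so $\psi=O(\delta)$. Taylor's theorem and (17) give $\xi_{n+1}=\xi_n-\eta g+O(\eta\epsilon_n|\xi_n|)$. Since $\mathrm{sech}^2z\ge3/4$,

$$\xi_n\cdot g\ge\tfrac12\langle f^2\rangle-C\delta^2,\qquad|g|^2\le C(\langle f^2\rangle+\delta^2).$$

For small $\eta_0$, these bounds imply

$$|\xi_{n+1}|^2\le(1+C\eta\epsilon_n)(|\xi_n|^2+C\eta\delta^2).$$

Iterating gives $|\xi_{n+1}|\le C\delta\sqrt{\eta N}=\tilde O(\delta/\rho)$. By (16) this is $o(\rho^3)$, which closes the induction. ∎

Let $\nabla_{\rm blk}$ denote differentiation in the block parameters. Let $\iota_s$ embed $\mathbb R^{25}$ as the coordinates of the last block of entrance $s$. These $P$ blocks are distinct.

**Lemma C.6 (Block derivatives).** *There is a fixed $25\times4$ matrix $\Phi$ of rank four such that, on $\mathcal N_n$ and for admissible $\widehat R$,*

$$\nabla_{\rm blk}\ell_s=-p\rho\,\iota_s\Phi Z+\tilde O(\epsilon_n'),\qquad\nabla^2_{\rm blk}\widehat R=H+\tilde O(\rho\epsilon_n'),\qquad\nabla^2_{\rm blk}\nabla\widehat R=\tilde O(\rho),$$

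*where $H=\frac{p^2\rho^2}P\sum_s\iota_s\Phi\Omega\Phi^\top\iota_s^\top$.*

*Proof.* By (2), the final state is $y_t=\gamma X_t+\beta X_{t-1}+O_2$, with coefficients from the last block. These depend on the data only through $X_t$. Hence $\nabla_{\rm blk}y_t=\iota_s\Phi\phi_t$ at $\Theta^\circ$, for a fixed matrix $\Phi$. Up to sign, the entries for $b_{i1},b_{i4},\pi_{i1},\pi_{i4}$ are $\mathbf 1_{\{X_t=\pm1\}}$ and $\mathbf 1_{\{X_t=\pm1\}}X_{t-1}$. These four functions are linearly independent, so $\Phi$ has rank four.

The head multiplies block derivatives by $r_\pm a_\pm$. By (15),

$$\nabla_{\rm blk}z_t=p\rho\,\iota_s\Phi\phi_t+\tilde O(\epsilon_n'),$$

while $z_t$ and $\nabla_{\rm blk}^2z_t$ are $\tilde O(\rho)$. The first claim follows. So does the second, using (17) and $\langle\phi\phi^\top\rangle=\Omega+O(\rho)$.

For the third, suppose all laws are uniform and the head has its value at $\Theta^\circ$. Then $z=0$, and $X_{t+1}$ is centered and independent of $\nabla z_t$. The full gradient therefore vanishes for all nearby block parameters, and so do its block derivatives. Our laws are within $O(\rho)$ of uniform, and our parameters are within $\tilde O(\rho)$ of $\Theta^\circ$. The derivative bounds of Lemma C.1 finish the proof. ∎

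### C.5 Proof of the reassignment gains

**Proof of Theorem 2.** Let $\Pi=P^{-1}\sum_{j<P}U^j$ be the orthogonal projection onto the fixed space of $U$. For each schedule, split $\Theta_n$ into its common part $\theta_n=\Pi\Theta_n$ and its contrast $x_n=\Theta_n-\theta_n$. The contrast has only block coordinates. Since $\Pi\bar\Theta_n=\bar\Theta_n$, Lemma C.5 shows that $x_n$ and $\theta_n-\bar\Theta_n$ are $\tilde O(\delta/\rho)$, and that $\theta_n\in\mathcal N_n$.

**1. The common part contributes negligibly to the gap.** At a point fixed by $U$, the gradients $\nabla\ell_s$ are rotations of one another, so $\Pi\nabla\ell_s$ does not depend on $s$. Therefore

$$\Pi\nabla\widehat R_n(\theta_n)=\nabla R_n^{\rm pool}(\theta_n),\qquad R_n^{\rm pool}=\frac1P\sum_s\int\ell_s\,d\overline Q_b .\tag{18}$$

Also $\nabla^2R(\theta_n)$ commutes with $\Pi$, so $\Pi\nabla^2\widehat R_n(\theta_n)x_n=O(\delta|x_n|)$. Taylor expansion in $x_n$, with the third bound of Lemma C.6, gives

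$$\theta_{n+1}=\theta_n-\eta\nabla R_n^{\rm pool}(\theta_n)+\eta\,\tilde O(\delta^2/\rho).$$

The pooled loss is admissible and does not depend on the schedule. By Lemma C.5(1), the values of $\theta_N$ for two schedules differ by $\tilde O(\delta^2/\rho^3)$. On the segment between them, Lemma C.5(2) gives $|\nabla R|=\tilde O(\rho^4+\delta/\rho)$. Thus, for $a\in\{\mathsf C,\mathsf U\}$,

$$R(\theta_N^{\mathsf F})-R(\theta_N^a)=\tilde O(\rho\delta^2+\rho^{-4}\delta^3)=o(M^{-1}).\tag{19}$$

**2. The contrast is a moving average of shard noise.** Define

$$\nu_{s,n}=p\rho\,\Omega^{1/2}\Phi^\top\iota_s^\top x_n,\qquad D_{s,b}=\Omega^{-1/2}\int Z\,d(\widehat Q_{s,b}-\overline Q_b)=O(\delta).$$

Symmetry gives $\nabla R(\theta_N)\cdot x_N=0$. The Hessian estimate of Lemma C.6 then gives

$$R(\Theta_N)=R(\theta_N)+\frac1{2P}\sum_s|\nu_{s,N}|^2+\tilde O(\rho\delta^2).\tag{20}$$

By (18), $(I-\Pi)\nabla\widehat R_n(\theta_n)=\nabla(\widehat R_n-R_n^{\rm pool})(\theta_n)$. The matrix $H$ commutes with $\Pi$. Applying $I-\Pi$ to update $n=kJ+b$ and using Lemma C.6 therefore yields

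$$x_{n+1}=(I-\eta H)x_n+\frac{\eta p\rho}P\sum_s\iota_s\Phi\Omega^{1/2}D_{\tau_k(s),b}+\eta\,\tilde O(\epsilon_n'\delta).$$

The matrix $K=(p^2/P)\Omega^{1/2}\Phi^\top\Phi\Omega^{1/2}$ has eigenvalues in $[c,C]$, and

$$\nu_{s,n+1}=\nu_{s,n}-\eta\rho^2K(\nu_{s,n}-D_{\tau_k(s),b})+\eta\,\tilde O(\rho\epsilon'_n\delta).$$

Since $x_0=0$, we conclude that

$$\nu_{s,N}=\sum_{n=kJ+b<N}K_nD_{\tau_k(s),b}+\tilde O(\rho\delta),\qquad K_n=\eta\rho^2K(I-\eta\rho^2K)^{N-1-n}.\tag{21}$$

**3. Evaluating the schedules.** In an eigenbasis of $K$, the weights $K_n$ are positive, increasing in $n$, and at most $C\rho^2$. They sum to $1-O(\rho)$ if $A_0$ is large enough. By summation by parts, any sequence with partial sums $O(J\delta)$ has weighted sum $O(\rho^2J\delta)=O(\rho\delta)$.

*Fixed binding.* Put $\overline D_s=J^{-1}\sum_bD_{s,b}=\Omega^{-1/2}(\widehat m_s-\widehat m)$. The terms $D_{s,b}-\overline D_s$ sum to zero over each epoch. Hence $\nu_{s,N}=\overline D_s+\tilde O(\rho\delta)$, and the quadratic term in (20) is $\mathcal A_D+\tilde O(\rho\delta^2)$.

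*Cyclic reassignment.* Since $\sum_sD_{s,b}=0$, the inputs to (21) sum to zero over every $P$ epochs. Hence $\nu_{s,N}=\tilde O(\rho\delta)$.

*Random reassignment.* Given the data, the epochs after the first make independent centered contributions to the sum in (21). Each epoch has total weight at most $C\rho^2J\le C\rho$, and these weights sum to at most one. Their squares therefore sum to $O(\rho)$, so $\mathbb E[|\nu_{s,N}|^2\mid\text{data}]=\tilde O(\rho\delta^2)$.

Combining these cases with (16), (19), (20), and Markov's inequality proves $\mathcal T_{\mathsf F}-\mathcal T_a=\mathcal A_D+o_{\mathbb P}(M^{-1})$.

**4. The limit law.** At $\rho=0$, the vectors $X_{t+1}\phi_t$ are martingale differences, so $\mathrm{Cov}(Z)=\Omega/T$. The covariance is continuous in $\rho$, uniformly in $p$, and $Z$ is bounded. By the Lindeberg central limit theorem, the vectors

$$Y_s=\sqrt{TM/P}\;\Omega^{-1/2}(\widehat m_s-\mathbb EZ)$$

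converge jointly to independent standard Gaussians in $\mathbb R^4$. With $\overline Y$ their mean,

$$2TM\mathcal A_D=\sum_s|Y_s-\overline Y|^2\Rightarrow\chi^2_{4(P-1)}.$$

For $P>1$ the limit has no atom at zero, so both gains are positive with probability tending to one.

**5. Standard looping.** Run $\mathsf O$ uses admissible losses with one entrance. Run $\mathsf F$ at $P=B$ uses admissible losses with $B$ entrances. In each case (15) gives $|\nabla R|=O(\rho^3)$ on $\mathcal N_N$. By Lemma C.5(3) and (16), each test risk differs from its population counterpart by $\tilde O(\rho^2\delta)=o(\rho^6)$. Theorem 1 now gives $\mathcal T_{\mathsf O}-\mathcal T_{\mathsf F}=a_T(p)\rho^6+o_{\mathbb P}(\rho^6)$. Together with Step 4, this proves the stated ordering. ∎
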